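\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Capacity Bounds under Mixed Gaussian-Impulsive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi and Wang bounded the capacity of the real memoryless channel with mixed Gaussian and $\alpha$-stable noise $N$, under the input constraint $\E|X|^p\leq P_0$ with $1\leq p<\alpha\leq2$. They also showed that their lower and upper bounds meet as $P_0\to\infty$. We prove all three results, for both of their noise models, from the Gibbs inequality and two pointwise inequalities in the squared amplitude. The dual expression of capacity and Minkowski's inequality are not needed. The general entropy power inequality is replaced by one application of H\"older's inequality, following Eskenazis, Nayar, Tkocz and Gavalakis. This is possible because the noise and the maximum-entropy input are both Gaussian scale mixtures. The upper bound comes out sharper for $p>1$, and it shows that the high-power capacity formula errs by at most $\E|N|^p/(pP_0)$.
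\end{abstract}

\section{Introduction}
Receivers on underwater acoustic links and power lines face rare, strong pulses in addition to thermal noise. A common model adds a symmetric $\alpha$-stable (S$\alpha$S) impulsive noise (IN) to white Gaussian noise (WGN). For $\alpha<2$ the sum has infinite variance, so it is natural to measure power by a moment of order $p<\alpha$.

Capacity bounds under moment constraints have been obtained for S$\alpha$S noise \cite{freitas}, for Cauchy noise \cite{pang}, and for broad classes of additive noise \cite{dytso}. The mixed channel was treated by Qi and Wang \cite{qi}. Their lower bound $C_L$ comes from the entropy power inequality (EPI) \cite{shannon,stam}. Their upper bound $C_U$ \cite[Theorem 1]{qi} combines the dual expression of capacity \cite{lapidoth}, Minkowski's inequality and an optimization over an output scale. They then show that $C_U-C_L\to0$ at high power.

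The shortest earlier route to these results that we know is the textbook one. It obtains $C_U$ from the maximum entropy principle \cite{cover} and Minkowski's inequality, and it obtains $C_L$ from the EPI. The EPI is by far the deepest ingredient. Even Rioul's short proof of it \cite{rioul} needs transport maps, a change of variables in the entropy, a rotation of Gaussian variables and a conditioning argument.

This paper gives a proof in which the Gibbs inequality is the only inequality of information theory. It has two parts.
\begin{itemize}
\item First, both noise models of \cite{qi} and the maximum-entropy input are Gaussian variables with a random variance. For such variables the independent sum simply adds the variances, and $C_L$ follows from H\"older's inequality. The mixture representations rest on one quoted fact, the existence of positive stable laws.
\item Second, the noise is symmetric, so a scalar inequality shows that the $p$-th moments of input and noise at most add. This yields $C_U$ for $1\leq p<\alpha\leq2$, a strictly better bound when $p>1$, and an explicit error term for the high-power formula.
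\end{itemize}

The ingredients are known. The H\"older argument is the endpoint case of the concavity proof of Eskenazis and Gavalakis \cite[Theorem 1]{eg}, which builds on Eskenazis, Nayar and Tkocz \cite{ent}. These are the closest works in method, and \cite{ent} also records the mixture representations. The rescaling we use is the standard passage between Lieb's form of the EPI \cite{lieb} and Shannon's. The moment inequality goes back to Clarkson \cite{clarkson} and to von Bahr and Esseen \cite{vbe}. Our contribution is to assemble them into a proof of the bounds of \cite{qi}. For $C_U$ alone, the saving over the textbook argument is small. The main saving is in the two-sided result.

\section{Preliminary}
Logarithms are natural, $Z$ is a standard Gaussian variable, and $\phi_t(y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$.

\subsection{Channel Noise Model}
Two models appear in \cite{qi}, both with $0<\alpha\leq2$. In the first, $N$ is the sum of independent WGN and S$\alpha$S IN, so that
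\begin{equation}\label{exact}
\E e^{itN}=\exp\left(-\gamma_g^2t^2-|\gamma_st|^\alpha\right),
\end{equation}
with $\gamma_g,\gamma_s\geq0$ not both zero. The second is the approximating density
\begin{equation}\label{approx}
f_N(n)=\rho\,\phi_{2\gamma_g^2}(n)+(1-\rho)k\Big(1+\frac{n^2}{2\alpha\gamma_s^2}\Big)^{-\frac{\alpha+1}{2}},
\end{equation}
where $0\leq\rho\leq1$, $\gamma_g,\gamma_s>0$, and $k$ normalizes the second component, which is a scaled Student density.

In both models $N$ has a bounded even density and $\E|N|^p<\infty$ for $0<p<\alpha$. This is visible in \eqref{approx}. For \eqref{exact}, the characteristic function is real and integrable, and S$\alpha$S laws have finite moments of order below $\alpha$ \cite[Sec.~1.2]{st}.

For the lower bound we need one more property. A \emph{Gaussian scale mixture} is a variable distributed as $\sqrt{B}Z$, where $B>0$ is independent of $Z$. Equivalently, its density is $\E\phi_B(\cdot)$. We quote the following fact \cite[Sec.~XIII.6]{feller}: for $0<\beta\leq1$ there is a random variable $S_\beta>0$ with
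\begin{equation}\label{stable}
\E e^{-tS_\beta}=e^{-t^\beta},\qquad t\geq0.
\end{equation}
(For $\beta=1$, take $S_1=1$.)

Both models are Gaussian scale mixtures. For \eqref{exact}, take $B=2\gamma_g^2+2\gamma_s^2S_{\alpha/2}$ and compare \eqref{exact} with $\E e^{it\sqrt{B}Z}=\E e^{-t^2B/2}$. For \eqref{approx}, take $B=2\gamma_g^2$ with probability $\rho$ and $B=2\alpha\gamma_s^2/\chi^2_\alpha$ otherwise, where $\chi^2_\alpha$ is chi-square with $\alpha$ degrees of freedom. This is the usual definition of Student's law.

\subsection{Problem formulation}
The channel is $Y=X+N$, with $X$ real and independent of $N$. For $P_0>0$ its capacity is
\begin{equation}
C=\sup\{I(X;Y):\E|X|^p\leq P_0\}.
\end{equation}
From now on we assume only the following, which holds for both models when $0<p<\alpha$.

\smallskip
\noindent\textbf{(A)} \textit{$0<p\leq2$, the noise has a bounded even density, and $m\triangleq\E|N|^p<\infty$.}
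\smallskip

For $P>0$, let $g_P$ be the density proportional to $e^{-|x|^p/(pP)}$. The Gamma integral shows that its $p$-th absolute moment is $P$ and that
\begin{align}
-\log g_P(x)&=H(P)+\frac{|x|^p-P}{pP},\label{logg}\\
H(P)&\triangleq\log\frac{2\Gamma(1/p)}{p}+\frac{1+\log(pP)}{p}.\label{H}
\end{align}
In particular, $g_P$ has entropy $H(P)$.

If $W$ has a bounded density $f$ and $q$ is a positive bounded density, the Gibbs inequality states that
\begin{equation}\label{gibbs}
h(W)\leq\E[-\log q(W)].
\end{equation}
To prove it, evaluate $-\log f\leq-\log q+q/f-1$ at $W$ and use $\E[q(W)/f(W)]\leq1$. Both expectations in \eqref{gibbs} exist in $(-\infty,\infty]$, since the integrands are bounded below.

\begin{lemma}\label{moment}
\textit{Under (A), if $\E|X|^p\leq P_0$, then $\E|Y|^p\leq P_0+m$.}
\end{lemma}
\begin{IEEEproof}
The function $t\mapsto t^{p/2}$ is concave and subadditive, so for all real $x$ and $n$,
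\begin{equation}\label{twopoint}
\frac{|x+n|^p+|x-n|^p}{2}\leq(x^2+n^2)^{p/2}\leq|x|^p+|n|^p.
\end{equation}
Take expectations and note that $X-N$ has the law of $Y$.
\end{IEEEproof}

For every admissible input, $f_Y(y)=\E f_N(y-X)$ is bounded. Thus \eqref{gibbs} with $q=g_1$ shows that $h(N)$ and $h(Y)$ are finite, and
\begin{equation}\label{MI}
I(X;Y)=\E\log\frac{f_N(N)}{f_Y(Y)}=h(Y)-h(N).
\end{equation}

\section{Capacity Bounds}
Each bound applies \eqref{gibbs}, with $q=f_Y$ for the lower bound and $q=g_P$ for the upper bound. Below, $C_L$ and $C_U$ are exactly the quantities so named in \cite{qi}.

\subsection{Lower bound}
\begin{proposition}\label{lower}
\textit{Assume (A), and let $N$ be a Gaussian scale mixture. Then
\begin{equation}
C\geq\frac12\log\left(1+e^{2[H(P_0)-h(N)]}\right)\triangleq C_L.
\end{equation}}
\end{proposition}
\begin{IEEEproof}
Let $X$ have density $g_{P_0}$. By \eqref{stable}, with $\tau=(pP_0)^{-2/p}$,
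\[
g_{P_0}(x)=g_{P_0}(0)\,\E e^{-\tau S_{p/2}x^2}.
\]
This is a positive combination of centered Gaussian densities, and the weights total one because $g_{P_0}$ integrates to one. Hence there are independent $A>0$, $B>0$ and $Z$ such that $X$, $N$ and $Y$ have the laws of $\sqrt{A}Z$, $\sqrt{B}Z$ and $\sqrt{A+B}Z$, respectively. Since $h(Y)$ depends only on the law of $Y$, we may compute it with $Y=\sqrt{A+B}Z$.

Put $T=e^{2h(X)}+e^{2h(N)}$ and $\lambda=e^{2h(X)}/T$, and define
\[
U=\sqrt{A/\lambda}\,Z,\qquad V=\sqrt{B/(1-\lambda)}\,Z.
\]
Then $h(U)=h(V)=\frac12\log T$ by scaling, and
\[
Y^2=\lambda U^2+(1-\lambda)V^2.
\]
The last identity says that $\phi_t(Y)=\phi_t(U)^\lambda\phi_t(V)^{1-\lambda}$ for every $t>0$. Integrate in $t$ against the law of $A+B$. H\"older's inequality gives, pointwise,
\begin{equation}\label{holder}
f_Y(Y)\leq f_Y(U)^\lambda f_Y(V)^{1-\lambda}.
\end{equation}
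Taking logarithms and expectations, and then using \eqref{gibbs},
\begin{align*}
h(Y)&\geq\lambda\E[-\log f_Y(U)]+(1-\lambda)\E[-\log f_Y(V)]\\
&\geq\lambda h(U)+(1-\lambda)h(V)=\tfrac12\log T.
\end{align*}
Subtract $h(N)$ and recall that $h(X)=H(P_0)$.
\end{IEEEproof}

\subsection{Upper bound}
The next result contains \cite[Theorem 1]{qi}. It uses neither \eqref{stable} nor the mixture structure.

\begin{theorem}\label{upper}
\textit{Under (A),
\begin{equation}\label{sharp}
C\leq H(P_0+m)-h(N).
\end{equation}
If in addition $p\geq1$, then
\begin{align}\label{CU}
C\leq{}&\log\frac{2\Gamma(1/p)}{p}+\log\left(P_0^{1/p}+m^{1/p}\right)\nonumber\\
&+\frac{1+\log p}{p}-h(N)\triangleq C_U.
\end{align}}
\end{theorem}
\begin{IEEEproof}
Let $P=P_0+m$. For every admissible input, \eqref{gibbs}, \eqref{logg} and Lemma \ref{moment} give
\[
h(Y)\leq H(P)+\frac{\E|Y|^p-P}{pP}\leq H(P).
\]
With \eqref{MI}, this is \eqref{sharp}. For $p\geq1$ we have $P^{1/p}\leq P_0^{1/p}+m^{1/p}$, and \eqref{CU} follows from \eqref{H}.
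\end{IEEEproof}

The last inequality is strict when $p>1$, so \eqref{sharp} is then strictly below $C_U$.

\subsection{Asymptotic analysis}
Write $C_\infty\triangleq H(P_0)-h(N)$. This is the high-power capacity expression of \cite{qi}.

\begin{corollary}\label{limit}
\textit{Assume (A), and let $N$ be a Gaussian scale mixture. For every $P_0>0$,
\begin{equation}\label{rate}
0\leq C-C_\infty\leq\frac1p\log\Big(1+\frac{m}{P_0}\Big)\leq\frac{m}{pP_0}.
\end{equation}
If in addition $p\geq1$, then
\begin{equation}\label{gap}
0\leq C_U-C_L\leq\log\left(1+(m/P_0)^{1/p}\right).
\end{equation}
Both differences tend to zero as $P_0\to\infty$ with $p$ and $N$ fixed.}
\end{corollary}
\begin{IEEEproof}
We have $C\geq C_L=\frac12\log(1+e^{2C_\infty})\geq C_\infty$. Subtract $C_\infty$ from \eqref{sharp} and from \eqref{CU}.
\end{IEEEproof}

\textbf{Remarks}: 1) The textbook proof of \eqref{CU} also has two steps, a moment bound and a maximum entropy bound. We have replaced Minkowski's inequality in the first step by the scalar inequality \eqref{twopoint}. The second step is implicit in any proof. Indeed, apply \eqref{CU} to the noise $\varepsilon N$, use $h(X)\leq h(X+\varepsilon N)$, and let $\varepsilon\to0$. The result is the maximum entropy bound $h(X)\leq H(P_0)$.

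2) If only \eqref{rate} is wanted, the familiar inequality $h(X+N)\geq h(X)$ can replace Proposition \ref{lower}, and (A) alone suffices. Proposition \ref{lower} is what recovers the full bound $C_L$ at every power.

3) Our argument uses the symmetry of the noise for the upper bound and its mixture structure for the lower bound. Both models of \cite{qi} have these properties. For noise without them, one returns to Minkowski's inequality and the general EPI.

\section{Conclusions}
For mixed Gaussian-impulsive noise and $1\leq p<\alpha\leq2$, the two capacity bounds of Qi and Wang and their convergence follow from the Gibbs inequality and the pointwise inequalities \eqref{twopoint} and \eqref{holder}. The same argument bounds the error of the high-power formula by $\E|N|^p/(pP_0)$ for every $0<p<\alpha$.

\end{document}
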